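# THE COST OF RANDOMNESS IN PLANAR TRANSPORTATION PROBLEMS WITH A PREVAILING FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how much random fluctuations add to the optimum distance of a transportation problem whose mean supplies and demands already require shipments. The setting is a square grid of $N$ points, with Euclidean distances and balanced normal fluctuations of common scale $\sigma$. The mean net supplies are arbitrary, provided that they balance and that their absolute values add up to at most $\sigma\sqrt N$ times a fixed power of $\log N$. The added distance per point, or "premium", is predicted by a deterministic flow problem with a universal, strictly convex cost. The prediction is shown to be asymptotically exact whenever it is much larger than $\sigma(\log\log N)^3/\log N$. This cutoff is best possible up to the $\log\log N$ factors.

For a uniform through-flow of $J$ items per row, with $\sqrt{\log N}\ll J/\sigma\ll\log N/\log\log N$, the premium is asymptotic to $3\sigma^4\log^2N/(64\pi^2J^3)$. It stays bounded if and only if $J$ is at least of order $\sigma(\log N)^{2/3}$. No admissible pattern of means achieves a bounded premium with a deterministic distance per point of smaller order.

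## INTRODUCTION

Daganzo and Smilowitz (2004) studied the transportation linear programming problem (TLP) with random net supplies of mean zero. They obtained an $O(\log N)$ bound for the distance per point in two dimensions, and bounded costs in higher dimensions. In their closing section they turned to non-zero means. They noted that the average cost then lies between the cost of the mean problem and the sum of that cost and the cost of the fluctuations alone.

This paper asks where between those bounds the cost lies. In particular, can a prevailing flow absorb the fluctuations well enough to make their cost per point bounded in 2-D, and how strong must it be? The question arises in vehicle repositioning, where daily variations are superimposed on a systematic imbalance.

Much is now known about zero means, mostly in the language of random matching. Ajtai et al. (1984) showed that the planar distance per point is of order $\sqrt{\log N}$. Ambrosio et al. (2019) found the leading constant for squared distances, confirming a prediction of Caracciolo et al. (2014). Armegioiu et al. (2026) found it on the torus for every power of the distance, including the first, and Huang et al. (2026) treated the square. For unequal supply and demand distributions there are convergence rates (Manole and Niles-Weed, 2024) and a precise planar analysis for squared distances (Xu, 2026). These works keep the two distributions fixed as the sample grows. They do not describe the range in which a weak mean flow takes over from the fluctuations.

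We solve the problem in that range, for normal fluctuations on a square grid and an arbitrary pattern of means satisfying the size condition (7) below. The fluctuations act like congestion: a flow $F$ costs $b\varphi(|F|/b)$ per unit area instead of $|F|$, where $b=\sigma\sqrt{\log N/4\pi}$ and $\varphi$ is a fixed convex function.

A heuristic explains the resulting exponent $2/3$. Against a flow $J$, longitudinal fluctuations smaller than $J$ cost nothing on average, and a transverse fluctuation $y$ costs about $y^2/2J$. Routing can trade one kind for the other, but the product of their variances remains of order $b^4$. The premium should therefore be of order $b^4/J^3$.

Three central ideas come from Armegioiu et al. (2026): the coarse-to-fine martingale, the Monge–Ampère flow that governs it, and the equation for $\varphi$. They also use gradient truncation for the dual problem. The contribution here is to admit non-zero means and to make the error small *relative to the premium*, uniformly in the strength of the flow. First-order asymptotics leave an error $o(\sigma\sqrt{\log N})$, and cannot tell whether the premium is bounded. The proofs below do not use their theorems.

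Section 1 defines the problem and its deterministic counterpart. Section 2 proves matching upper and lower bounds. Section 3 derives formulae for specific patterns, and Section 4 concludes. Three deterministic lemmas are proved in the appendix.

## 1. BACKGROUND

### 1.1 Definitions

Let $S=[0,n]^2$ and $N=n^2$, and place a point $x_i$ at the center of each unit cell. Its net supply is $\mu_i+\xi_i$. The means $\mu_i$ are given and add up to zero. The fluctuations are $\xi_i=\sigma(z_i-\bar z)$, where the $z_i$ are independent standard normal variables with average $\bar z$. For $\mu=0$ this is problem TLP(B,G) of Daganzo and Smilowitz, apart from a factor $1-1/N$ in the variance. Brackets $\langle\cdot\rangle$ denote expectations.

Net supplies are regarded as signed measures on $S$. If $\nu$ has total mass zero, its optimum Euclidean distance is, by duality,

$$d^*(\nu)=\max\Big\{\int u\,d\nu:\ |\nabla u|\le1\Big\}.\tag{1}$$

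Thus $d^*$ is a norm. We say that an integrable vector field $F$ *carries* $\nu$ if $\int F\cdot\nabla u\,dx=\int u\,d\nu$ for all Lipschitz $u$. (The physical flow is $-F$.) In that case $d^*(\nu)\le\int|F|$. The *premium* is

$$\Pi=\big(\langle d^*(\mu+\xi)\rangle-d^*(\mu)\big)/N.\tag{2}$$

**Proposition 1: (Monotonicity).** The premium for means $t\mu$ is non-negative and non-increasing in $t\ge0$. ■

**Proof:** Non-negativity is Jensen's inequality. For $t'>t$, the triangle inequality gives $d^*(t'\mu+\xi)\le d^*(t\mu+\xi)+(t'-t)d^*(\mu)$. ■

### 1.2 The deterministic counterpart

**Lemma 1: (The cost function).** There is a positive, smooth, even function $\varphi$ with $\varphi''>0$ and $\varphi'(\infty)=1$ such that

$$\varphi'\varphi''=sH^2,\qquad\text{where } H(s)=\varphi(s)-s\varphi'(s)>0.\tag{3}$$

The function $X\mapsto\varphi(|X|)$ is smooth on $\mathbb R^2$. The excess $g(s)=\varphi(s)-s$ is positive, and as $s\to\infty$,

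$$g\sim\tfrac34s^{-3},\quad H\sim3s^{-3},\quad 1-\varphi'\sim\tfrac94s^{-4},\quad\varphi''\sim9s^{-5},\quad g^{(k)}=O(s^{-3-k}).\ ■\tag{4}$$

Equation (3) is the profile equation of Armegioiu et al. (2026) with exponent one. Numerically $\varphi(0)\approx0.85$, in agreement with their matching constant.

With $b=\sigma\sqrt{\log N/4\pi}$, define

$$\mathcal C_b(\mu)=\inf\Big\{\int_S b\,\varphi(|F|/b)\,dx:\ F\text{ carries }\mu\Big\}.\tag{5}$$

This is a flow problem of the type introduced by Beckmann (1952). For $0\le p\le1$ let $h(p)=\inf_{s\ge0}(\varphi(s)-ps)$. Then $h$ is concave and decreasing, $h(\varphi'(s))=H(s)$, $h(0)=\varphi(0)$ and $h(1)=0$.

The objective in (5) is convex and continuous on $L^1$. The bounded fields orthogonal to all fields that carry zero are the gradients of Lipschitz functions. Fenchel's duality theorem therefore gives

$$\mathcal C_b(\mu)=\max\Big\{\int u\,d\mu+b\int_S h(|\nabla u|)\,dx:\ |\nabla u|\le1\Big\}.\tag{6}$$

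The *predicted premium* is $\hat\Pi=(\mathcal C_b(\mu)-d^*(\mu))/N$. By (1) and (6), $0\le\hat\Pi\le b\varphi(0)$.

## 2. BOUNDS FOR ARBITRARY MEAN SUPPLIES

**Theorem 1: (Formula for the premium).** For all $r\ge0$ and $\varepsilon>0$ there are constants $C$ and $N_0$ with the following property. If $N\ge N_0$ and

$$\sum_i|\mu_i|\le\sigma\sqrt N(\log N)^r,\tag{7}$$

then

$$|\Pi-\hat\Pi|\le\varepsilon\hat\Pi+C\sigma\,\frac{(\log\log N)^3}{\log N}.\ ■\tag{8}$$

The proof splits the fluctuations into levels of decreasing wavelength. Each level is routed in a way that depends on the flow already assembled from the coarser levels. One construction produces both a feasible flow, for the upper bound, and a system of prices, for the lower bound.

### 2.1 Preliminary reductions

Put $\ell=\log n$ and choose the unit of supply so that $b=1$, i.e., $\sigma^2=2\pi/\ell$. Fix $\varepsilon\in(0,1/2)$. Constants $C,c$ may depend on $r$ and $\varepsilon$, while $C_0$ denotes absolute constants. It suffices to prove

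$$|\Pi-\hat\Pi|\le C_0\varepsilon\hat\Pi+C(\log\ell)^3\ell^{-3/2}.\tag{9}$$

A quantity is *moderate* if it is bounded by a power of $\ell$, and *negligible* if it is $O(\ell^{-s})$ for every $s$. For random quantities these terms refer to every fixed moment. All estimates are uniform in $\mu$, in the position and in the level. We write $[X]=(1+|X|^2)^{1/2}$.

**Reflection.** Reflect all measures and fields across the sides of $S$. This produces a torus of side $2n$; averages over it are denoted Av. A 1-Lipschitz function on $S$ extends by reflection to one on the torus. Conversely, a 1-Lipschitz function on the torus can be symmetrized. Hence, for any torus field $F$ carrying the reflected $\nu$, and any 1-Lipschitz $u$ on the torus,

$$\operatorname{Av}(u\nu)\le d^*(\nu)/N\le\operatorname{Av}|F|.$$

**Smoothing the means.** Let $\eta$ be a standard smooth radial probability kernel of radius $n\ell^{-r-3}$, and let $\mu'=\mu*\eta$. By (7), $d^*(\mu)\le CN\ell^r$ and $d^*(\mu-\mu')\le CN\ell^{-3}$.

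Take a field within 1 of the infimum in (5), and let $F'$ be its convolution with $\eta$. Then $F'$ carries $\mu'$, and $|F'|$ and $n|\nabla F'|$ are moderate. Jensen's inequality and the bound $[X]^{-3}\le C_0\,g(|X|)$ give

$$\operatorname{Av}\varphi(|F'|)\le\frac{\mathcal C_1(\mu)+1}N,\qquad\operatorname{Av}[F']^{-3}\le C_0\hat\Pi+C\ell^{-3}.\tag{10}$$

**Levels.** Let

$$m=\lfloor\ell/(\log\ell)^2\rfloor,\qquad\delta=1/(m+2),\qquad M=n^\delta.$$

Then $1/M$ is negligible and $\sigma^2\log M=2\pi\delta$.

For $0\le q_1,q_2<n$, let $e_q$ be the multiple of $\cos(\pi q_1x_1/n)\cos(\pi q_2x_2/n)$ that has unit norm on the grid. These functions are an orthonormal basis on the grid. Thus $\xi_i=\sigma\sum_{q\ne0}\gamma_qe_q(x_i)$, with independent standard normal $\gamma_q$. The integral of $e_q$ over cell $i$ is $s_qe_q(x_i)$, where $4/\pi^2\le s_q\le1$ and $s_q=1-O(|q|^2/N)$. Define

$$\zeta_k=\sigma\sum_{M^k\le|q|_\infty<M^{k+1}}\gamma_qe_q/s_q,\qquad k=0,\dots,m+1.$$

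We call $\zeta_c=\zeta_1+\dots+\zeta_m$ the *core* and $\zeta_e=\zeta_0+\zeta_{m+1}$ the *extreme levels*. Their cell integrals, placed at the cell centers, are independent measures $\xi_c$ and $\xi_e$ with $\xi=\xi_c+\xi_e$.

**Lemma 2: (Discreteness and extreme levels).**

(a) $\langle d^*(\xi_c-\zeta_c)\rangle/N$ is negligible.

(b) There is a field $f$, linear in $\zeta_e$, with $\int_Q\langle|f|^2\rangle\le C_0\delta$ for each unit cell $Q$. It carries a measure $\xi_e'$ for which $\langle d^*(\xi_e-\xi_e')\rangle/N$ is negligible. ■

**Proof:** The variance of $\zeta_c(x)$ is at most $C_0\sigma^2/M^2$. Moving this density to the cell centers proves (a).

For (b), obtain $\xi_e'$ by spreading each atom of $\xi_e$ over a disc of radius $1/M$. The field $\nabla(-\Delta)^{-1}\zeta_e$ carries $\zeta_e$. Its variance at any point is at most $C_0\sigma^2\sum|q|^{-2}\le C_0\sigma^2\log M$, the sum being over the two extreme levels. The difference $\xi_e'-\zeta_e$ has mass zero in each cell $Q$. The solution of the Neumann problem in $Q$ carries it with squared $L^2$ norm at most $C_0\log M\int_Q\zeta_e^2$. Let $f$ be the sum of these fields, and note that $\langle\zeta_e(x)^2\rangle\le C_0\sigma^2$. ■

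### 2.2 Multilevel decomposition

For $\tau>0$ and $X\in\mathbb R^2$, set

$$L(\tau,X)=\sqrt\tau\,\varphi(|X|/\sqrt\tau),\qquad\rho=\sqrt{\det D^2L},\qquad\Sigma=\rho\,(D^2L)^{-1},$$

where $D^2$ acts on $X$. Thus $\det\Sigma=1$. Equation (3) says that

$$\rho=H(|X|/\sqrt\tau)/\sqrt\tau=2\,\partial_\tau L.$$

This identity, and its derivatives in $X$ and $\tau$, yield

$$\mathcal LL=0,\qquad\mathcal L(\nabla L)=0,\qquad\mathcal L\rho=0,\qquad\text{where }\mathcal L=-\partial_\tau+\tfrac14\operatorname{tr}(\Sigma D^2).\tag{11}$$

By (4), for $\varepsilon\le\tau\le2$,

$$\rho\asymp[X]^{-3},\qquad1-|\nabla L|\asymp[X]^{-4},\qquad\|D^2L\|\le C[X]^{-1},\tag{12}$$

and for $1\le\tau\le4$,

$$L(\tau,X)\le\varphi(|X|)+C_0(\tau-1)[X]^{-3}.\tag{13}$$

When $|X|$ is large, $L$ is very anisotropic. This is removed by the symmetric matrix

$$E_X=(I+XX^T)/[X],$$

which stretches the direction of $X$ by $[X]$ and shrinks the transverse direction by the same factor.

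**Lemma 3: (Local coordinates).** Let $X'=X+E_XY$. On the set $|Y|\le1/2$, $\varepsilon\le\tau\le2$, the functions

$$E_X^{-1}E_{X'}\qquad\text{and}\qquad[X]^3\big\{L(\tau,X')-L(1,X)-\nabla L(1,X)\cdot E_XY\big\}$$

and their derivatives of each order in $(\tau,Y)$ are bounded uniformly in $X$. The $Y$-Hessian of the second function is uniformly positive definite. ■

In particular, $E_X^{-1}\Sigma(\tau,X')E_X^{-1}$ is uniformly bounded and Lipschitz in $(\tau,Y)$.

Next consider a single level, $1\le k\le m$. For a constant positive definite matrix $A$ with $\det A=1$, let $w_k^A$ be the zero-mean solution of $-\operatorname{div}(A\nabla w)=\zeta_k$ on the torus. The field $Z_k^A=A\nabla w_k^A$ carries $\zeta_k$. Hence $Z_k^A-Z_k^I=\nabla^\perp\psi_k^A$ for a zero-mean stream function $\psi_k^A$.

Call a cell *interior* if its distance from the lines of reflection is at least $nM^{-1/2}$. The other cells are a negligible fraction of the total.

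**Lemma 4: (One level).** Let $\|A\|$ be moderate.

(a) At any point, the quantities $M^kw_k^A/n$, $M^k\psi_k^A/n$, $Z_k^A$ and $nM^{-k-1}\nabla Z_k^A$, and their derivatives in $A$, are centered normal and moderate.

(b) In interior cells, the covariance matrix of $Z_k^A(x)$ differs negligibly from $\delta A/2$. ■

**Proof:** Write $\zeta_k=\sum\hat\zeta_qe^{i\pi q\cdot x/n}$, over $q\in\mathbb Z^2$ with $M^k\le|q|_\infty<M^{k+1}$. The $\hat\zeta_q$ depend only on $(|q_1|,|q_2|)$ and are otherwise independent. Their variance is $\sigma^2/(4Ns_q^2)$ off the axes and twice that on them. The multipliers that produce $w$, $\psi$, $Z$ and $\nabla Z$ are homogeneous in $\pi q/n$, of degrees $-2,-2,-1$ and $0$. Summing variances gives (a).

For (b), let $a(q)=Aq/(q\cdot Aq)$, so that

$$Z_k^A=\frac{in}\pi\sum\hat\zeta_q\,a(q)\,e^{i\pi q\cdot x/n}.$$

The terms on the axes, and the replacement of $s_q$ by 1, change the covariance by at most a moderate multiple of $1/M$.

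The pairs $(q,-q)$ contribute $(\sigma^2/4\pi^2)\sum a(q)a(q)^T$. The sum differs from the corresponding integral by a moderate multiple of $M^{-k}$. The area-preserving substitution $q\mapsto A^{1/2}q$ and polar coordinates show that the integral is $\pi A\log M$. This gives $\delta A/2$.

Each remaining pair contains a factor $e^{2\pi iq_jx_j/n}$ with $j=1$ or $2$. Sum by parts in $q_j$. In interior cells the partial sums of this factor are at most $M^{1/2}$. The total variation of the coefficient along the line of summation is at most a moderate multiple of $\max(M^k,|q_{3-j}|)^{-2}$. Summing over lines gives a moderate multiple of $M^{1/2-k}$, which is negligible. ■

***Multilevel algorithm.*** The input is a smooth deterministic field $X_0$, with $|X_0|$ and $n|\nabla X_0|$ at most $\ell^B$ for some fixed $B$. Let $\chi:\mathbb R^2\to\mathbb R^2$ be smooth and 1-Lipschitz, bounded by $2\ell^{B+1}$, and equal to the identity on $|X|\le\ell^{B+1}$. Put $X_{-1}=X_0$ and $\tau_k=\varepsilon+(m-k)\delta$. For $k=1,\dots,m$, and at each point $x$, do the following.

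Step 1 (routing rule): Set $\Sigma_k=\Sigma(\tau_k,\chi(X_{k-2}))$ and $\rho_k=\rho(\tau_k,\chi(X_{k-2}))$.

Step 2 (update): Set $Z_k(x)=Z_k^{\Sigma_k(x)}(x)$ and $X_k=X_{k-1}+Z_k$. ■

Step 1 skips one level so that the routing rule varies slowly on the wavelengths of level $k$. Let $\mathcal G_k$ be the $\sigma$-field generated by levels $1,\dots,k$. Given $\mathcal G_{k-1}$, the vector $Z_k(x)$ is centered normal.

**Proposition 2: (Flow and prices).** There are a field $F$ carrying $\zeta_c$ and a smooth function $u$ with $\langle u(x)\rangle=0$ such that, up to negligible terms,

$$F=X_m-X_0,\qquad\nabla u=\sum_k\rho_k\Sigma_k^{-1}Z_k.\tag{14}$$

Both fields are moderate. ■

**Proof:** Define

$$F=\sum_k\Big(Z_k^I+\nabla^\perp\big(\psi_k^{\Sigma_k(x)}(x)\big)\Big),\qquad u=\sum_k\rho_k(x)\,w_k^{\Sigma_k(x)}(x).$$

Then $F$ carries $\zeta_c$ exactly, and each term of $u$ is conditionally centered. The errors in (14) are the terms in which the derivative falls on $\Sigma_k$ or $\rho_k$.

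Fix a moment order $s$, and let $y_k$ be the supremum over $x$ of the $L^s$ norm of $\nabla X_k(x)$. Because of $\chi$, the matrices $\Sigma_k$, the numbers $\rho_k$ and their derivatives with respect to $X_{k-2}$ have deterministic moderate bounds. Conditioning on $\mathcal G_{k-1}$ and using Lemma 4(a), we find a moderate $K$ such that

$$y_{-1}=y_0\le K/n,\qquad y_k\le y_{k-1}+Ky_{k-2}+KM^{k+1}/n.$$

Since $K/M\to0$, induction gives $y_k\le2KM^{k+1}/n$. The error at level $k$ is at most a moderate multiple of $nM^{-k}y_{k-2}\le2K/M$, and there are fewer than $\ell$ levels. Moderateness follows from (14) and Lemma 4(a). ■

### 2.3 Behavior at one point

The next lemma is the main estimate. Its errors are measured against $[X_0]^{-3}$, which is the size of the local premium. Define

$$P=\nabla L(\tau_0,X_0)+\sum_k\rho_k\Sigma_k^{-1}Z_k.$$

**Lemma 5: (Three martingales).** Uniformly over points of interior cells:

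(a) $\langle L(\varepsilon,X_m)\rangle=L(\tau_0,X_0)+o([X_0]^{-3})$.

(b) $\langle\rho(\tau_k,X_k)\rangle$ and $\langle\rho_k\rangle$ equal $(1+o(1))\rho(\tau_0,X_0)$, uniformly in $k$.

(c) $|P|\le1$, except with negligible probability. ■

**Proof:** Write

$$E_k=E_{X_k},\qquad Y_k=E_{k-1}^{-1}Z_k,\qquad\Gamma_k=\|E_0^{-1}E_k\|,\qquad\beta=[X_0]^{-3},$$

using the Frobenius norm. A $2\times2$ matrix of determinant one has the same norm as its inverse. Therefore $\Gamma_k^{-1}\le[X_k]/[X_0]\le\Gamma_k$.

Let $\lambda=\exp((\log m)^{2/3})=m^{o(1)}$. Call level $k$ *active* if $\Gamma_j\le\lambda$ and $|Y_j|\le\lambda m^{-1/2}$ for all $1\le j<k$. This event belongs to $\mathcal G_{k-1}$. Let $I_k$ be the indicator that level $k$ is active and $|Y_k|\le\lambda m^{-1/2}$.

At an active level, $\chi$ has no effect, and $X_{k-2}=X_{k-1}+E_{k-1}Y$ with $|Y|\le C\lambda m^{-1/2}$. By Lemmas 3 and 4(b), the conditional covariance of $Y_k$ is then

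$$\tfrac\delta2E_{k-1}^{-1}\Sigma(\tau_{k-1},X_{k-1})E_{k-1}^{-1}+O(\lambda m^{-3/2}),\tag{15}$$

which is $O(1/m)$. By symmetry, $I_kY_k$ is conditionally centered.

*Step 1: all levels are active, except with negligible probability.* The probability that some active level has $|Y_k|>\lambda m^{-1/2}$ is at most $Cme^{-c\lambda^2}$. When $I_k=1$, the first part of Lemma 3 gives

$$\log\Gamma_k-\log\Gamma_{k-1}=a_k\cdot Y_k+O(|Y_k|^2),$$

with $a_k$ bounded and $\mathcal G_{k-1}$-measurable. The sum $\sum I_k|Y_k|^2$ is at most $C$ except with probability $e^{-cm}$. The martingale $\sum I_ka_k\cdot Y_k$ has conditionally sub-Gaussian increments, with variance parameter $C/m$. Its maximum exceeds $\log\lambda-C$ with probability at most $\exp(-c\log^2\lambda)$.

All these probabilities are negligible. So is the complement of the event $\Omega$ on which every $I_k=1$ and $\Gamma_m\le\lambda$.

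*Step 2: Taylor expansion.* Let $\Phi$ be $L$, $\rho$, or a component of $E_0\nabla L$, and define $R_k$ by

$$\Phi(\tau_k,X_k)-\Phi(\tau_{k-1},X_{k-1})=\nabla\Phi(\tau_{k-1},X_{k-1})\cdot Z_k+R_k.\tag{16}$$

Use the coordinates of Lemma 3 at $X_{k-1}$. At an active level, all derivatives of $\Phi$ of order two or three, and $\partial_\tau\Phi$, are at most $C\lambda^4\beta$. Here a factor $\lambda^3$ comes from $[X_{k-1}]^{-3}\le\lambda^3\beta$. For $E_0\nabla L$, one more comes from $\|E_0E_{k-1}^{-1}\|\le\lambda$.

By (15) and (11), the conditional mean of the quadratic term cancels the $\tau$-derivative to leading order. Hence

$$|I_kR_k|\le\beta m^{-1+o(1)},\qquad|\langle I_kR_k\mid\mathcal G_{k-1}\rangle|\le\beta m^{-3/2+o(1)}.\tag{17}$$

On $\Omega$, the increments (16) may be multiplied by $I_k$ before they are summed. All quantities involved are moderate, so the complement of $\Omega$ contributes negligibly to expectations. Since $1/\beta$ is moderate, we obtain

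$$\langle\Phi(\tau_k,X_k)\rangle=\Phi(\tau_0,X_0)+o(\beta).$$

This proves (a) and, by (12), the first part of (b). For the second part, note that on $\Omega$ and for $k\ge2$ we have $\rho_k=(1+O(\delta))\rho(\tau_{k-2},X_{k-2})$. Similarly $\rho_1=(1+O(\delta))\rho(\tau_0,X_0)$.

*Step 3: feasibility of the prices.* On $\Omega$ we have $\rho_k\Sigma_k^{-1}=D^2L(\tau_k,X_{k-2})$. Summing (16) for the vector $E_0\nabla L$ gives

$$E_0\big(P-\nabla L(\varepsilon,X_m)\big)=\sum_kI_kE_0\big\{D^2L(\tau_k,X_{k-2})-D^2L(\tau_{k-1},X_{k-1})\big\}Z_k-\sum_kI_kR_k.$$

The terms of the first sum are conditionally centered. By Lemma 3 they are at most $\beta m^{-1+o(1)}$. By (17) and Azuma's inequality, the right side is at most $\beta m^{-1/3}$, except with negligible probability.

Changing from $E_0$ to $E_m$, and from $\beta$ to $[X_m]^{-3}$, costs a factor of at most $\lambda^4$. So for large $n$,

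$$\big|E_m\big(P-\nabla L(\varepsilon,X_m)\big)\big|\le m^{-1/4}[X_m]^{-3}.$$

Thus the difference $P-\nabla L(\varepsilon,X_m)$ is at most $m^{-1/4}[X_m]^{-4}$ along $X_m$, and at most $m^{-1/4}[X_m]^{-2}$ across it. Since $\nabla L(\varepsilon,X_m)$ is parallel to $X_m$, (12) gives

$$|P|^2\le1-c[X_m]^{-4}+m^{-1/2}[X_m]^{-4}\le1.\ ■$$

### 2.4 The upper bound

**Proposition 3: (Upper bound).** For large $n$, $\ \Pi\le(1+C_0\varepsilon)\hat\Pi+C\delta^{3/2}$. ■

**Proof:** Run the algorithm with $X_0=F'$. The field $F'+F+f$ carries $\mu'+\zeta_c+\xi_e'$. By Lemma 2 and Proposition 2,

$$\langle d^*(\mu+\xi)\rangle/N\le\operatorname{Av}\langle|X_m+f|\rangle+C\ell^{-3}.$$

Non-interior cells contribute negligibly. For all vectors $X$ and $f$,

$$|X+f|\le L(\varepsilon,X+f)\le L(\varepsilon,X)+\nabla L(\varepsilon,X)\cdot f+C|f|^2/[X].$$

For $|f|\le[X]/2$ this follows from (12), and otherwise from $|\nabla L|\le1$.

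The field $f$ is centered and independent of $X_m$, so the linear term has mean zero. Lemma 5(b), (12) and Jensen's inequality give $\langle[X_m]^{-1}\rangle\le C[F']^{-1}$. Moreover, $[F']$ varies by a factor $1+o(1)$ within a cell. Lemmas 2(b) and 5(a) therefore yield

$$\langle d^*(\mu+\xi)\rangle/N\le\operatorname{Av}\Big\{L(1+\varepsilon,F')+\varepsilon[F']^{-3}+C\delta[F']^{-1}\Big\}+C\ell^{-3}.$$

Young's inequality gives $C\delta[F']^{-1}\le\varepsilon[F']^{-3}+C'\delta^{3/2}$. Now apply (13) and (10), and note that $\ell^{-3}\le\delta^{3/2}$. ■

### 2.5 The lower bound

The prices may violate the constraint in (1) on a small set. They are repaired with a form of the Lipschitz truncation of Acerbi and Fusco (1984); see Müller (1999) for sharp versions.

**Lemma 6: (Truncation).** Let $U$ be smooth on the torus and let $0<\kappa<1/4$. There is a $(1+C_0\kappa)$-Lipschitz function $\tilde U$ that equals $U$ outside a set of relative area at most $C_0\kappa^{-3}\operatorname{Av}(|\nabla U|-1)^+$. ■

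**Proposition 4: (Lower bound).** For large $n$, $\ \Pi\ge(1-C_0\varepsilon)\hat\Pi-C\ell^{-3}$. ■

**Proof:** Let $u^*$ attain the maximum in (6), and put $u_0=(1-\ell^{-r-3})\,u^**\eta$. By (7), and because $h$ is concave and decreasing,

$$\operatorname{Av}(u_0\mu')\ge\operatorname{Av}(u^*\mu)-C\ell^{-3},\qquad\operatorname{Av}h(|\nabla u_0|)\ge\operatorname{Av}h(|\nabla u^*|).\tag{18}$$

Define $X_0$ by $\nabla L(\tau_0,X_0)=\nabla u_0$. Since $|\nabla u_0|\le1-\ell^{-r-3}$, (4) shows that $|X_0|$ and $n|\nabla X_0|$ are moderate. Also $\rho(\tau_0,X_0)=h(|\nabla u_0|)/\sqrt{\tau_0}$.

Run the algorithm with this input, and let $U=u_0+u$. Then $\nabla U$ differs negligibly from $P$. Since $u$ is centered, $\langle\operatorname{Av}(U\mu')\rangle=\operatorname{Av}(u_0\mu')$. Since $F$ carries $\zeta_c$, we have, up to negligible terms,

$$\langle\operatorname{Av}(U\zeta_c)\rangle=\operatorname{Av}\langle P\cdot(X_m-X_0)\rangle=\sum_k\operatorname{Av}\langle\rho_kZ_k\cdot\Sigma_k^{-1}Z_k\rangle=\delta\sum_k\operatorname{Av}\langle\rho_k\rangle.$$

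The second equality is the orthogonality of martingale increments, and the third is Lemma 4(b). Now $m\delta\to1$ and $\tau_0\le1+\varepsilon$. By Lemma 5(b) and (18),

$$\langle\operatorname{Av}\big(U(\mu'+\zeta_c)\big)\rangle\ge\operatorname{Av}(u^*\mu)+(1-\varepsilon)\operatorname{Av}h(|\nabla u^*|)-C\ell^{-3}.\tag{19}$$

By Lemma 5(c), $\langle\operatorname{Av}(|\nabla U|-1)^+\rangle$ is negligible. Apply Lemma 6 with $\kappa=\ell^{-r-4}$. The exceptional set has negligible expected relative area, and $\nabla\tilde U=\nabla U$ almost everywhere outside it. The measure $\mu'+\zeta_c$ is carried by the moderate field $F'+F$. Hölder's inequality therefore shows that replacing $U$ by $\tilde U$ changes the left side of (19) negligibly.

Next, $\langle d^*(\mu'+\zeta_c)\rangle\le CN\ell^r$, because $\sum_kZ_k^I$ carries $\zeta_c$ and has bounded variance. So the excess Lipschitz constant of $\tilde U$ costs at most $C\ell^{-3}$.

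Jensen's inequality gives $\langle d^*(\mu+\xi)\rangle\ge\langle d^*(\mu+\xi_c)\rangle$. Combining these facts with Lemma 2(a),

$$\langle d^*(\mu+\xi)\rangle/N\ge\mathcal C_1(\mu)/N-\varepsilon\operatorname{Av}h(|\nabla u^*|)-C\ell^{-3}.$$

It remains to bound the middle term. Using $u^*$ in (6) with $b=2$ gives

$$N\operatorname{Av}h(|\nabla u^*|)\le\mathcal C_2(\mu)-\mathcal C_1(\mu).$$

By (13) with $\tau=4$, we have $2\varphi(s/2)\le\varphi(s)+C_0g(s)$. Apply this to nearly optimal fields for $\mathcal C_1(\mu)$, each of which satisfies $\int|F|\ge d^*(\mu)$. The result is $\mathcal C_2(\mu)-\mathcal C_1(\mu)\le C_0N\hat\Pi$. ■

Since $\delta\asymp(\log\ell)^2/\ell$, Propositions 3 and 4 prove (9), and hence Theorem 1.

## 3. APPLICATIONS: HOW STRONG MUST THE FLOW BE?

In this section $\sigma$ and $b$ are again in their original units, and limits are taken as $N\to\infty$.

### 3.1 The range of the premium

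Let $D=d^*(\mu)/N$ be the deterministic distance per point.

**Corollary 1: (Extreme patterns).** For every $\mu$,

$$b\,g(D/b)\le\hat\Pi\le b\varphi(0).\tag{20}$$

Assume (7) with $r$ fixed.

(a) If $\Pi=O(\sigma)$, then $D\ge c\,\sigma(\log N)^{2/3}$ for some $c>0$ and all large $N$.

(b) If the non-zero means lie in a disc of radius $o(n)$, then $\Pi\sim b\varphi(0)$. ■

**Proof:** Every field carrying $\mu$ has average magnitude at least $D$. Jensen's inequality in (5) then gives the lower bound in (20). If $\Pi=O(\sigma)$, Theorem 1 gives $b\,g(D/b)=O(\sigma)$. By (4), $D\ge c\,b^{4/3}\sigma^{-1/3}$, which is (a).

For (b), let the disc have center $x_0\in S$ and radius $R=o(n)$. Take an optimal $u$ in (1) with $u(x_0)=0$, and clip it to lie between $\pm(2R-|x-x_0|)^+$. It remains optimal and vanishes outside an area $o(N)$. Use it in (6), and apply Theorem 1. ■

Thus the superposition bound of Daganzo and Smilowitz is asymptotically exact for localized imbalances. The other end of (20) is approached by a uniform flow, as we now show.

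### 3.2 Parallel flows

Let $a$ be a fixed Lipschitz function on $[0,1]$. Put $a_j=a(j/n)$ for $0<j<n$, and $a_0=a_n=0$. Give every point of column $j$ the mean $J(a_j-a_{j-1})$. The mean problem is then solved by sending $Ja_j$ items along each row from column $j$ to column $j+1$. The case $a\equiv1$ is a uniform through-flow.

**Corollary 2: (Formulae and thresholds).**

(a) Suppose that $a$ has no zeros on $[0,1]$. If $\sqrt{\log N}\ll J/\sigma\ll\log N/\log\log N$, then

$$\Pi\sim\frac{3\,\sigma^4\log^2N}{64\pi^2J^3}\int_0^1\frac{dt}{|a(t)|^3}.\tag{21}$$

For an arbitrary sequence $J=J_N\ge0$, we have $\Pi=O(\sigma)$ if and only if $\liminf J/(\sigma\log^{2/3}N)>0$.

(b) Suppose that $a(t)=\min(t,1-t)$, so that half of the square has a uniform surplus and the other half a uniform deficit. If $\sqrt{\log N}\ll J/\sigma\ll\log^2N/(\log\log N)^3$, then

$$\Pi\sim\frac{\sigma^2\log N}{2\pi J}\int_0^\infty g(s)\,ds.\tag{22}$$

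For an arbitrary sequence $J=J_N\ge0$, we have $\Pi=O(\sigma)$ if and only if $\liminf J/(\sigma\log N)>0$. ■

**Proof:** We have $\sum|\mu_i|=O(Jn)$, so (7) holds in the stated ranges. Spread each atom of $\mu$ over the vertical unit segment centered on it. By (1) and (6), this changes $d^*$ and $\mathcal C_b$ by $O(Jn)$.

The new measure is carried by a horizontal field that depends only on $x_1$. Any other field carrying it has the same vertical averages of its first component. By Jensen's inequality the horizontal field is optimal in both problems. Hence

$$\hat\Pi=b\int_0^1g\big(J|a(t)|/b\big)\,dt+O\big((J+b)/n\big).$$

For $J/b\to\infty$, formula (21) for $\hat\Pi$ follows from (4), and (22) from the substitution $s=Jt/b$. In the stated ranges $\hat\Pi\gg\sigma(\log\log N)^3/\log N$, so Theorem 1 transfers both formulae to $\Pi$. Each threshold lies inside its range, and Proposition 1 extends the boundedness criteria to all $J$. ■

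The thresholds differ because the flow in (b) dies out at the ends of the rows. The premium is then earned in the two strips where $J|a|$ is of order $b$.

### 3.3 Strong flows of arbitrary shape

Let $\nu$ be a fixed signed measure of mass zero on the unit square. Let $\mu_i$ be $Jn$ times the $\nu$-mass of the $i$th cell, after the grid is scaled to that square.

**Corollary 3: (The surviving share).** If $\sqrt{\log N}\ll J/\sigma\le(\log N)^r$ for a fixed $r$, then

$$\Pi/b\to\max\int_{[0,1]^2}h(|\nabla u|)\,dx,$$

where the maximum is over the optimal solutions $u$ of (1) for $\nu$. The limit is zero if and only if every such $u$ has $|\nabla u|=1$ almost everywhere. ■

**Proof:** After scaling, (6) gives

$$\hat\Pi/b=\max_{|\nabla u|\le1}\Big\{\int h(|\nabla u|)\,dx-\frac Jb\Big(d^*(\nu)-\int u\,d\nu\Big)\Big\}+o(1).$$

As $J/b\to\infty$, the maximizers, normalized to vanish at a corner, have uniformly convergent subsequences. Their limits are optimal for $\nu$. The concave functional $\int h(|\nabla u|)$ is upper semicontinuous under this convergence, so $\hat\Pi/b$ tends to the stated maximum. Now apply Theorem 1, and note that $h>0$ on $[0,1)$. ■

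### 3.4 Observations

The ranges in Theorem 1 and in (21) cannot be enlarged by more than powers of $\log\log N$.

**Proposition 5: (Limit of validity).** For the uniform through-flow with $J\ge\sigma$, we have $\Pi\ge\sigma^2/(4\pi^3J)$. ■

**Proof:** For $0\le t\le1$, use in (1) the function

$$u=-\sqrt{1-t^2}\,x_1+t\operatorname{sgn}(\gamma_{(0,1)})\,(n/\pi)\cos(\pi x_2/n).$$

Then $\int u\,d\mu\ge d^*(\mu)-t^2JN$ and $\langle\int u\,d\xi\rangle=t\sigma N\pi^{-3/2}$. Take $t=\sigma/(2\pi^{3/2}J)$. ■

For $J\gg\sigma\log N$ this bound is of larger order than the right side of (21). For $J=K\sigma\log N$, with $K$ a large constant, it exceeds $2\hat\Pi$ by a positive multiple of $\sigma/\log N$. The additive term in (8) therefore cannot be replaced by $o(\sigma/\log N)$.

## 4. EXTENSIONS AND CONCLUSIONS

On a square grid with normal fluctuations, and for means satisfying (7), the average cost of the Euclidean TLP is described by the convex problem (5). The description is accurate relative to the premium itself, down to premiums of order $\sigma/\log N$, apart from $\log\log N$ factors.

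The results show that the layout of a systematic imbalance matters as much as its size. A localized imbalance absorbs a vanishing share of the cost of randomness. A flow that covers the region without stagnating makes that cost bounded once its strength reaches order $\sigma(\log N)^{2/3}$.

Random point locations, unequal variances and other norms are not covered by the proofs. The norm should affect the exponent, since the heuristic behind $J^{-3}$ uses the quadratic cost of a small deflection. The exact premium of a through-flow with $J$ of order $\sigma\log N$ or larger also remains to be found.

## APPENDIX: PROOFS OF THE DETERMINISTIC LEMMAS

### A.1. Proof of Lemma 1

With $p=\varphi'$, equation (3) follows from the system

$$(p^2)'=2sH^2,\qquad(1/H)'=s^2/p,\qquad\varphi=H+sp.\tag{A1}$$

Indeed, (A1) gives $H'=-sp'$, and hence $\varphi'=p$. We first solve it with $H(0)=1$ and $p(0)=0$.

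Put $z=s^2$ and $p=s\sqrt{V(z)}$. Regarding $H$ as a function of $z$, the system becomes

$$V(z)=\int_0^1H(tz)^2\,dt,\qquad H(z)=1-\int_0^z\frac{H^2}{2\sqrt V}\,dz'.$$

This is a contraction on holomorphic functions close to 1 on a small disc. So near zero $\varphi$ is analytic in $s^2$, with $\varphi''(0)=1$.

Along the solution, $H$ is positive and decreasing, and $0<p\le s$. The solution therefore continues to all $s>0$. Moreover $1/H\ge1+s^2/2$, so $p^2\le2$ and $p$ increases to a finite limit. Both sides of (3) are quadratic in $\varphi$. We may thus divide $\varphi$ by this limit, which makes $p(\infty)=1$.

Now (A1) gives $1/H\sim s^3/3$, then $p'=sH^2/p\sim9s^{-5}$, and then $1-p\sim\frac94s^{-4}$. From $(\varphi/s)'=-H/s^2$ and $\varphi/s\to1$ we get

$$g(s)=s\int_s^\infty H(t)\,t^{-2}\,dt\sim\tfrac34s^{-3}.$$

Finally, $H'=-s^2H^2/p$ and $p'=sH^2/p$, with $s^2H=O(1/s)$. By induction, each further differentiation gains a factor $1/s$. This gives the bounds on $g^{(k)}$. ■

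### A.2. Proof of Lemma 3

The ratio $[X']/[X]$ is the length of the unit vector $(1,X)/[X]$ plus $(0,E_XY)/[X]$. The second vector is linear in $Y$ and has length at most $|Y|$. So the ratio lies in $[1/2,3/2]$ and has bounded derivatives. The first assertion follows from

$$E_X^{-1}E_{X'}=\frac{[X]}{[X']}\left\{\frac{E_X^{-1}}{[X]}+\Big(\frac X{[X]}+Y\Big)\Big(\frac{X'}{[X]}\Big)^T\right\}.$$

For the second function, compactness disposes of $|X|\le2$. Otherwise rotate so that $X=(|X|,0)$, and write $\alpha=|X|/[X]>3/4$. Then $X'=[X]\,(\alpha+Y_1,\ Y_2/[X]^2)$. The function $\omega(Y)=|X'|/[X]$ is bounded away from zero and has bounded derivatives, and

$$[X]^3\big(L(\tau,X')-X_1'\big)=\frac{Y_2^2}{\omega+\alpha+Y_1}+[X]^3\sqrt\tau\,g\big([X]\omega/\sqrt\tau\big).$$

By (4), the right side and its derivatives are uniformly bounded. The function in the lemma is obtained from it by subtracting its own first-order Taylor polynomial in $Y$ at $\tau=1$, $Y=0$.

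The $Y$-Hessian is bounded and positive definite. Its determinant is $[X]^6\rho(\tau,X')^2$, which is bounded below by (12). Hence it is uniformly positive definite. ■

### A.3. Proof of Lemma 6

Regard $U$ as a periodic function on the plane. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, let $\theta=(|\nabla U|-1)^+$, and let $G=\{\mathcal M\theta\le\kappa^3\}$. By the maximal inequality, the complement of $G$ has relative area at most $C_0\kappa^{-3}\operatorname{Av}\theta$.

Take $x,y\in G$ at distance $d$. Let $U_x$ and $U_y$ be the averages of $U$ over the discs of radius $\kappa d$ centered at these points. Poincaré's inequality on successively halved discs gives

$$|U(x)-U_x|\le C_0\kappa d\,\mathcal M(|\nabla U|)(x)\le2C_0\kappa d,$$

and similarly at $y$.

Now slide the disc from $x$ to $y$. It stays inside the disc of radius $2d$ about $x$. So the average of $|\nabla U|$ over it never exceeds $1+4\kappa^{-2}\mathcal M\theta(x)\le1+4\kappa$. Hence $|U_x-U_y|\le(1+4\kappa)d$.

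Thus $U$ is $(1+C_0\kappa)$-Lipschitz on $G$, after enlarging $C_0$. Set

$$\tilde U(x)=\inf_{y\in G}\{U(y)+(1+C_0\kappa)|x-y|\},$$

or $\tilde U=0$ if $G$ is empty. This function is periodic and has the required properties. ■
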